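# Hebbian Networks of Arbitrarily Complex Neurons: Optimal Fast Recall for Every Characteristic Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a network of $N$ generalized neurons can recall one of $\alpha N$ independent random patterns stored by Kohring's generalized Hebbian rule, in centred form. The neurons may have unlimited memory and computing power. We require only that their signals be bounded, that their input fields carry noise of size $N^{-1/100}$, and that recall take at most $N^{1/100}$ steps.

For cues with independent errors which are correlated with the characteristic functions, and for all but countably many $\alpha$, the least possible error is given by a one-dimensional fixed point equation. An explicit neuron with a fixed number of internal variables comes arbitrarily close to it.

For unbiased internal bits and one characteristic function $f$, the largest load at which a good cue can be corrected to a vanishing fraction of errors equals the fraction of the variance of $f$ carried by its linear part. This is $1$ for linear $f$, tends to $2/\pi$ for majority, and is $0$ for parity. For unbiased bits we also find the sharp bound on the information gained in recall. It is about $1.14$ bits per weight, and falls to $1/(2\ln2)$ when $f$ has no linear part.

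## 1 Introduction

A McCulloch-Pitts neuron remembers nothing of its earlier inputs and compares the present one with a threshold. With Hebbian weights, $N$ such neurons recall about $0.138N$ random patterns, with a small fraction of errors [2,3]. It is natural to ask how much of this limitation belongs to the weights and how much to the neuron.

Kohring [1] gave a framework for the question. His generalized artificial neuron (GAN) has many internal variables, which other neurons see only through its *characteristic functions*. A replica calculation in the manner of Gardner [4] gave, for optimized weights, a capacity of up to 2 bits per weight (bpw) that does not depend on the characteristic function. For learning, he proposed a generalized Hebbian rule and tested it by simulation with the XOR function. That work left open which characteristic functions are good for Hebbian learning, and what the best internal structure can achieve with them.

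For ordinary symmetric Hebbian weights, several enriched neurons have been studied. Non-monotonic responses raise the capacity to roughly $0.3N$–$0.4N$ [5,6,7]. Meilijson and Ruppin [8] let neurons make Bayesian use of their input history over two iterations. An analysis of one design, however, puts no limit on the next.

Here we optimize over all designs at once, for every choice of internal states and characteristic functions. The result is a single equation, in which the characteristic function plays two roles. It carries the signal, and its linear part lets the network cancel the crosstalk from the other patterns. The second role alone fixes the capacity for error-free recall.

The closest earlier theorems show that approximate message passing is optimal among iterative methods [9,10,11]. They assume a fixed number of iterations, regular update functions, and a noise matrix which has independent entries or is rotationally invariant. Generalized Hebbian weights have neither property and are in general not symmetric. A neuron of arbitrary complexity also need not have regular update functions. Our bound holds for the actual discrete patterns, for arbitrary measurable dynamics, and for a number of steps growing as a power of $N$.

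Section 2 defines the networks and states the main theorem. Section 3 applies it to the XOR neuron. Section 4 gives the capacities for general characteristic functions, and section 5 describes the optimal neuron. Section 6 discusses related work and the limits of the results. All proofs are in the appendices.

## 2 Generalized Neurons with Hebbian Weights

A neuron stores states $\xi$ from a finite set $\mathcal S$, drawn from a law $\pi$. A state is described by $Q$ internal variables $s(\xi)\in\mathbb R^Q$, which determine it. It also has $C$ characteristic functions $f(\xi)\in\mathbb R^C$. We work with centred and normalized variables:

$$\mathbb E s=0,\qquad \mathbb E f=0,\qquad \mathbb E\, ss^T=\mathbb 1,\qquad \mathbb E\, ff^T=\mathbb 1 .$$

The basic case, which we call *unbiased bits*, has $s(\xi)=\xi$ uniform on $\{-1,1\}^Q$.

Define

$$B=\mathbb E\,fs^T,\qquad \kappa=\operatorname{tr}BB^T. \tag{1}$$

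Then $Bs$ is the best linear approximation of $f$, and $\kappa$ is its total variance. We have $\|B\|\le1$ and $0\le\kappa\le \min(C,Q)$.

### 2.1 Attractor Networks

Fix a load $\alpha>0$ and put $P=\lfloor\alpha N\rfloor$. The states $\xi_i^\mu$, for $1\le i\le N$ and $0\le\mu\le P$, are independent with law $\pi$. The generalized Hebbian rule assigns to each pair $i\ne j$ the $Q\times C$ block of weights

$$W_{ij}=\frac1N\sum_{\mu=0}^P s(\xi_i^\mu)\,f(\xi_j^\mu)^T. \tag{2}$$

Pattern $0$ is the *target*. Neuron $i$ receives a cue $\eta_i$, obtained by passing $\xi_i^0$ through a fixed channel with finitely many outputs, independently for each $i$.

Put $c=1/100$ and $\sigma=N^{-c}$. At step $t$, neuron $j$ emits a signal $u_j(t)\in\mathbb R^C$ with $|u_j(t)|\le1$, and neuron $i$ receives the field

$$h_i(t)=\sum_{j\ne i}W_{ij}u_j(t)+\sigma z_i(t). \tag{3}$$

The $z_i(t)$ are independent standard Gaussian vectors. After $T$ steps each neuron gives an output $o_i$ in a fixed finite set. For a fixed loss function $\ell$, the recall error is

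$$D_N=\frac1N\sum_i\ell(\xi_i^0,o_i).$$

Examples are the fraction of wrong bits and the fraction of wrong neurons.

By a *network* we mean any rule which makes the signals and outputs measurable functions of all the cues, all the fields received so far, and an independent random seed. The rule may depend on $N$ but not on the patterns, so the memory resides in the weights. This covers neurons of every internal structure, and even lets them inspect one another's internal states. We call a network *local* if its neurons are identical and each uses only its own cue, fields and random numbers.

### 2.2 The Optimal Recall Error

The answer is expressed through a problem about a single neuron. Let $(\xi,\eta)$ be a state and its cue, and let $\zeta_\gamma$ be an independent standard Brownian motion in $\mathbb R^Q$. Define

$$Y_\gamma=\gamma\,s(\xi)+\zeta_\gamma ,$$

$$m_\gamma(\eta,Y_\gamma)=\mathbb E\big[\,f(\xi)-B\zeta_\gamma \;\big|\; \eta,Y_\gamma\big],\qquad \Psi(\gamma)=\mathbb E\,|m_\gamma|^2. \tag{4}$$

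Let $R(\gamma)$ be the least expected loss of an output based on $(\eta,Y_\gamma)$. It is continuous and non-increasing, with limit $R(\infty)=\mathbb E\min_o\ell(\xi,o)$.

The posterior of $\xi$, given $\eta$ and the path of $Y$ up to time $\gamma$, depends only on $\eta$ and $Y_\gamma$. Since $\zeta_\gamma=Y_\gamma-\gamma s$, we may condition on that whole path in Eq. 4. Later increments of $\zeta$ are independent of the path and of $\eta$, so $m_\gamma$ is a martingale. Hence the continuous function $\Psi$ is non-decreasing. Moreover,

$$\Psi(\gamma)\le \mathbb E|f-B\zeta_\gamma|^2=C+\kappa\gamma. \tag{5}$$

Now set

$$\gamma_0=0,\qquad \alpha\gamma_t=\Psi(\gamma_{t-1}). \tag{6}$$

This sequence increases to $\gamma_-$, the smallest solution of $\Psi(\gamma)=\alpha\gamma$. Let $\gamma_+=\inf\{\gamma:\Psi(\gamma)<\alpha\gamma\}$. Either number is $\infty$ if its defining set is empty.

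**Theorem 1.** *Fix $\pi,s,f$, the cue channel, $\alpha$, the loss and $\varepsilon>0$. The following hold with probability tending to one as $N\to\infty$.*

*(a) Any given sequence of networks with $T\le N^c$ has $D_N\ge R(\gamma_+)-\varepsilon$. If $T$ is fixed, it has $D_N\ge R(\gamma_T)-\varepsilon$.*

*(b) For every fixed $T$, a suitable local network has $D_N\le R(\gamma_T)+\varepsilon$. Its neurons keep the cue, a clock and $3Q+2C$ real variables.*

The optimum is thus known at every fixed time, and as $T$ grows the achievable error tends to $R(\gamma_-)$.

Suppose that the cue is correlated with the characteristic functions, meaning that $\Psi(0)=\mathbb E|\mathbb E[f|\eta]|^2>0$. Then $\gamma_->0$, and therefore $\gamma_+(\alpha')\le\gamma_-(\alpha)$ whenever $\alpha'>\alpha$. The intervals $(\gamma_-,\gamma_+)$ for different loads are disjoint, so $\gamma_-=\gamma_+$ for all but countably many $\alpha$. At all these loads, *the optimal error is $R(\gamma)$ at the smallest solution of*

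$$\alpha\gamma=\mathbb E\,\Big|\,\mathbb E\big[f-B\zeta_\gamma\mid\eta,Y_\gamma\big]\Big|^2, \tag{7}$$

*with $\gamma=\infty$ if there is no solution.*

## 3 A Simple Example

Take $Q\ge2$ unbiased bits and the parity function $f=s^1s^2\cdots s^Q$. For $Q=2$ this is the XOR neuron of [1], written in $\pm1$ variables. Let the cue flip each bit independently with probability $p\in(0,\frac12)$.

Parity is uncorrelated with each bit, so $B=0$. The posterior factorizes over the bits, and Eq. 7 becomes

$$\alpha\gamma=\Big[\mathbb E\tanh^2\Big(Y^1_\gamma+\tfrac12\,\eta^1\ln\tfrac{1-p}{p}\Big)\Big]^Q. \tag{8}$$

The right side is at most one, so $\gamma_+\le1/\alpha$. A positive fraction of errors therefore remains at every positive load, however the neurons are built. At the load $\alpha=0.05$ used in [1], the bound is $\gamma_+\le20$. The error floor it imposes is too low to be seen with a few hundred neurons.

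The two-bit neuron of [1] has a second characteristic function, which was used only for external output. In our normalization it is $(s^1+2s^2)/\sqrt5$, and it has $\kappa=1$. By the next theorem, using it in place of XOR removes the error floor for good cues at all loads up to $\alpha=1$.

## 4 Characteristic Functions

The *error of the cue* is the least probability of guessing $\xi$ wrongly from $\eta$.

**Theorem 2.** *Consider the model of section 2.*

*(a) There is $p_0>0$, depending only on $\pi,s,f$, with the following property. If $\alpha\le\kappa$ and the cue has error at most $p_0$, then for every $\varepsilon>0$ some local network leaves at most $\varepsilon N$ neurons wrong, with probability tending to one. Its number of steps does not depend on $N$.*

*(b) If $\alpha>\kappa$ and the cue has positive error, there is $\varepsilon_0>0$ such that every sequence of networks with $T\le N^c$ leaves at least $\varepsilon_0N$ neurons wrong, with probability tending to one.*

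In this sense the error-free capacity is exactly $\kappa$. For unbiased bits and one characteristic function it equals

$$\alpha_c=\sum_{a=1}^Q\big(\mathbb E\,f s^a\big)^2, \tag{9}$$

the Fourier weight of $f$ at level one. There are $QN$ bits in a pattern and about $QN^2$ weights, so Eq. 9 is also the number of stored bits per weight, as counted in [1].

### 4.1 Linear $f$

We have $\alpha_c\le1$ in Eq. 9, with equality exactly when $f$ is linear. The linear characteristic functions are those which correspond in [1] to three layer feed-forward networks. They include the correlation function considered there.

### 4.2 Grandmother and Majority Functions

A grandmother cell signals one particular configuration of its bits. After centring and normalizing, its $2^Q-1$ Fourier coefficients all have the same magnitude. Hence

$$\alpha_c=\frac{Q}{2^Q-1},$$

which decays exponentially with the size of the neuron.

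For the majority of an odd number of bits,

$$\alpha_c=Q\left[\binom{Q-1}{(Q-1)/2}2^{1-Q}\right]^2 .$$

This is $3/4$ for $Q=3$ and tends to $2/\pi$.

### 4.3 Information Capacity

Recall with errors still conveys information. Let $\hat I$ be the conditional mutual information $I(\xi;o\mid\eta)$, in bits, of the empirical law of the triples $(\xi^0_i,\eta_i,o_i)$. It measures what the output adds to the cue. Counting $PN$ stored states and $QCN^2$ weights, the information gained per weight is

$$\mathcal E=\frac{\alpha\hat I}{QC}\ \ \text{bpw}.$$

Let $\mathcal C(\gamma)$ be the mutual information between a random sign $x$ and $\sqrt\gamma\,x+z$, where $z$ is standard Gaussian. Put

$$\mathcal E^*(k)=\sup_{\gamma>0}\Big(k+\frac1\gamma\Big)\mathcal C(\gamma). \tag{10}$$

**Theorem 3.** *Take unbiased bits and $\varepsilon>0$. For every load, cue channel and sequence of networks with $T\le N^c$,*

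$$\mathcal E\le\mathcal E^*(\kappa/C)+\varepsilon$$

*with probability tending to one.*

*Conversely, given $f$, add sufficiently many internal bits on which $f$ does not depend. Then some load, cue channel and local network give $\mathcal E\ge\mathcal E^*(\kappa/C)-\varepsilon$ with probability tending to one.*

Since $\mathcal C(\gamma)\le\gamma/(2\ln2)$, with asymptotic equality as $\gamma\to0$, we get $\mathcal E^*(0)=1/(2\ln2)\approx0.72$. This is the figure familiar from Hebbian memories with sparse patterns [12]. A characteristic function without a linear part cannot exceed it.

The supremum over all neurons with unbiased bits is $\mathcal E^*(1)$. It is greater than one, because $1-\mathcal C(\gamma)$ decays exponentially. It is at most $1+1/(2\ln2)$, and so lies strictly below 2 bpw. Numerically it is about $1.14$ bpw.

## 5 An Optimal Neuron with Interacting Variables

In the single-neuron problem, write $Y_t$ and $m_t$ for the values at $\gamma_t$, and set $m_{-1}=0$. We may assume $\gamma_0<\dots<\gamma_T$, since the sequence is constant after its first repetition. Define

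$$d_t=m_{t-1}-m_{t-2},\qquad Z_t=Y_t+B^Tm_{t-1},\qquad Z_{-1}=0, \tag{11}$$

and the constants

$$\beta_t=\mathbb E\langle d_t,Bs\rangle,\qquad \beta'_1=0,\qquad \beta'_t=\frac{\mathbb E\langle d_t,B(Y_{t-1}-Y_{t-2})\rangle}{\gamma_{t-1}-\gamma_{t-2}}\quad(t\ge2).$$

The neuron keeps its own versions of $Y$, $m$ and $Z$, starting from $Y_0=0$ and $m_0=\mathbb E[f|\eta]$. At step $t$ it emits $d_t$, receives $h(t)$, and sets

$$Y_t=Y_{t-1}+\frac1\alpha\Big[h(t)+\beta_tZ_{t-1}-\beta'_t\,(Z_{t-1}-Z_{t-2})\Big]. \tag{12}$$

It then computes $m_t=m_{\gamma_t}(\eta,Y_t)$ and $Z_t$. Its final output is a smoothed Bayes decision based on $(\eta,Y_T)$.

To respect the bound on signals, the neuron actually emits $d_t/\max(M,|d_t|)$ for a large constant $M$, and uses $Mh(t)$ in Eq. 12.

The term $-B\zeta$ in Eq. 4 is the crosstalk, fed back with the opposite sign. It is useful only to the extent that $f$ and $s$ are correlated. If $B=0$, then $\beta_t=\beta'_t=0$. Apart from noise and clipping, $\alpha Y_t$ is then just the field produced by the signals $m_{t-1}$, so the neuron could work with its cue and its latest field alone.

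## 6 Summary and Discussion

For the generalized Hebbian rule, Eq. 7 gives the best fast recall that any internal structure allows. A few internal variables suffice, and unlimited computation inside the neurons brings no further gain. In contrast to the calculation for optimized weights in [1], the characteristic function matters a great deal. Its linear part determines both the error-free capacity and the bound of Eq. 10.

The neuron of section 5 is a form of approximate message passing, and its analysis uses the Gaussian conditioning method of Bolthausen [13] and of Bayati and Montanari [14]. Optimality of such iterations at fixed time was proved by Celentano, Montanari and Wu [9]. Orthogonalizing the iterates for this purpose is due to Montanari and Wu [10]. Dudeja, Liu and Ma [11] treated symmetric, rotationally invariant noise, which is the analogue of the case $f=s$. For the spiked Wigner model, Fu, Jones, Sohn and Wein [15] prove optimality among polynomials of degree $o(N)$.

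Lower bounds against arbitrary adaptive matrix-vector products, for eigenvalue and regression problems with Gaussian data, appear in [16,17]. Lemma 3 below is a two-matrix version of the Wishart conditioning in [17]. The main additional steps here are the martingale of Eq. 4 and a comparison of discrete with Gaussian patterns that holds for arbitrary adaptive dynamics.

The threshold has a spectral interpretation, which the proofs do not use. For $Q=C=1$, $\alpha<1$ and Gaussian patterns, the non-zero eigenvalues of the Hebbian matrix, with its diagonal retained, fill a shifted ellipse [18]. The origin enters that ellipse at $\alpha=\kappa$.

The results have definite limits. Error-free recall means an arbitrarily small fraction of errors at the time of read-out, and the cue errors are random rather than adversarial. The exponent $1/100$ has not been optimized, and nothing is claimed for longer times or for exact fields. The conjecture of [1] on feed-forward networks concerns optimized weights and is a separate question.

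## Appendix A. Replacing the Other Patterns by Gaussians

**Conventions.** The letter $K$ denotes constants independent of $N$ and of the network. An event is *rare* if its probability is at most $e^{-\delta N}$ for large $N$, where $\delta>0$ depends only on the fixed data and accuracy parameters. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. We use the inequalities of Hoeffding and Bernstein and the usual net bounds, as given in [19].

Let $\mathbf s\in\mathbb R^{NQ}$ and $\mathbf f\in\mathbb R^{NC}$ collect the values of $s$ and $f$ on the target. The other patterns form the columns of matrices $S$ and $F$, with blocks $X_{i\mu}=(s_{i\mu},f_{i\mu})$. Each block has the same covariance $V$. The matrix $B$ acts on long vectors site by site. To *make a pattern Gaussian* is to replace its blocks by independent centred Gaussians with covariance $V$.

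Let $H$ be a set of non-target patterns and $I$ a set of neurons, each of size at most $N^{4/5}$. In the *$(H,I)$-model*, all non-target patterns outside $H$ are made Gaussian. Outside $I$ the fields are

$$h(t)=\frac1N\big(SF^T+\mathbf s\mathbf f^T\big)u(t)-\alpha B^Tu(t)+\sigma z(t). \tag{13}$$

On $I$, the noiseless part of each field is replaced by an independent uniform vector in $[-N,N]^Q$.

**Proposition.** *Take a sequence of networks with $T\le N^c$, and an event $E$ determined by the target, cues, seed and fields. If $E$ is rare in the $(H,I)$-models, uniformly in $H$ and $I$, then its probability in the original model tends to zero.*

We need two lemmas.

**Lemma 1.** *Let two processes share underlying variables $\omega$. Let their fields be $a_t(\omega,h_{<t})+\sigma z(t)$ and $a'_t(\omega,h_{<t})+\sigma z(t)$, with fresh standard Gaussian $z(t)$. Let $E$ be a set of pairs $(\omega,h)$ on which $\sum_t|a_t-a'_t|^2\le\sigma^2\Delta$. Then*

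$$\mathbb P(E)\le e^{\Delta/2}\,\mathbb P'(E)^{1/2}.$$

*Proof.* Put $b_t=(a_t-a'_t)/\sigma$. Under $\mathbb P'$, the likelihood ratio is

$$\Lambda=\exp\sum_t\big(\langle b_t,z(t)\rangle-|b_t|^2/2\big).$$

The variable $\Lambda^2\exp(-\sum_t|b_t|^2)$ is the likelihood ratio for the shifts $2b_t$, so it has mean one. Hence $\mathbb E'[\Lambda^21_E]\le e^\Delta$. Apply Cauchy-Schwarz. ∎

From now on, $\tau=N^{-2c}$.

**Lemma 2.** *Let $T\le N^c$. Fix $u_i\in\mathbb R^{C\times T}$ for all $i$, $v_\mu\in\mathbb R^T$ for $\mu\notin H$, and $y_i\in\mathbb R^{Q\times T}$ for $i\notin I$. Suppose that*

$$|u_i|\le\sqrt T,\qquad |v_\mu|,\,|y_i|\le N^{1/8},\qquad \sum|v_\mu|^2+\sum|y_i|^2\le KTN .$$

*Let $\Omega$ be the random vector with blocks*

$$\Omega_\mu=\frac1{\sqrt N}\sum_iu_i^Tf_{i\mu}+\tau z_\mu\quad(\mu\notin H),\qquad \Omega_i=\frac1{\sqrt N}\sum_{\mu\notin H}s_{i\mu}v_\mu^T+\tau z_i\quad(i\notin I),$$

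*where the $z$'s are independent standard Gaussians. The density of $\Omega$ at $x=(v,y)$ is at most $\exp(KN^{0.94})$ times its value when the patterns are made Gaussian.*

*Proof.* Write $\Omega=AX+\tau z$, and put $\hat u_i=u_i/\sqrt N$ and $\hat v_\mu=v_\mu/\sqrt N$. Both have norm at most $N^{-3/8}$. For a vector $\lambda$ with the same block structure as $\Omega$, set $\lambda_i=0$ on $I$. Then

$$(A^T\lambda)_{i\mu}=(\lambda_i\hat v_\mu,\ \hat u_i\lambda_\mu),\qquad |(A^T\lambda)_{i\mu}|\le N^{-3/8}\big(|\lambda_i|+|\lambda_\mu|\big). \tag{14}$$

In particular $\|A\|^2\le KT$. The dimension of $\Omega$ is $n\le KTN$, and its covariance $\Sigma$ has spectrum in $[\tau^2,KT]$.

*Tilting.* Take $\lambda=\Sigma^{-1}x$, so that $|\lambda|\le KN^{1/2+4.5c}$. In blocks, the equation $\Sigma\lambda=x$ reads

$$\Big(\tau^2+\sum_i\hat u_i^T\hat u_i\Big)\lambda_\mu=v_\mu-\Big(\sum_i\hat u_i^TB\lambda_i\Big)\hat v_\mu,$$

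$$\lambda_i\Big(\tau^2+\sum_\mu\hat v_\mu\hat v_\mu^T\Big)=y_i-B^T\hat u_i\sum_\mu\lambda_\mu\hat v_\mu^T .$$

By Cauchy-Schwarz, both sums on the right have norm at most $K\sqrt T|\lambda|$. Thus every block of $\lambda$ has norm at most $KN^{1/8+9c}$. For $\rho=A^T\lambda$ it follows that

$$\max|\rho_{i\mu}|\le KN^{-1/4+9c},\qquad |\rho|^2\le KN^{1+10c}.$$

The blocks $X_{i\mu}$ are bounded and centred, so

$$\ln\mathbb Ee^{\langle\rho_{i\mu},X_{i\mu}\rangle}\le\tfrac12\rho_{i\mu}^TV\rho_{i\mu}+K|\rho_{i\mu}|^3 .$$

Let $p$ be the density of $\Omega$, and $p_\lambda$ its density after tilting by $e^{\langle\lambda,\Omega\rangle}$. Then

$$p(x)=e^{-\langle\lambda,x\rangle}\,\mathbb E\big[e^{\langle\lambda,\Omega\rangle}\big]\,p_\lambda(x)\le\exp\Big(-\tfrac12x^T\Sigma^{-1}x+KN^{3/4+19c}\Big)\,p_\lambda(x).$$

Since $3/4+19c=0.94$, it remains to prove

$$p_\lambda(x)\le e^{KN^{0.94}}(2\pi)^{-n/2}(\det\Sigma)^{-1/2}. \tag{15}$$

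*Fourier bound.* After tilting, the noise is still Gaussian with variance $\tau^2$. The blocks are still independent and bounded, with covariances within $K|\rho_{i\mu}|$ of $V$. Let $\varphi_{i\mu}$ be their Fourier transforms. For an independent copy $X'$ we have $|\varphi(\nu)|^2=\mathbb E\cos\langle\nu,X-X'\rangle$. Expanding the cosine gives

$$|\varphi_{i\mu}(\nu)|\le\exp\Big(-\tfrac12\nu^TV\nu+K\big(|\rho_{i\mu}|+|\nu|^2\big)|\nu|^2\Big). \tag{16}$$

By Fourier inversion,

$$p_\lambda(x)\le(2\pi)^{-n}\int e^{-\tau^2|\vartheta|^2/2}\prod_{i,\mu}\big|\varphi_{i\mu}\big((A^T\vartheta)_{i\mu}\big)\big|\,d\vartheta .$$

The region $|\vartheta|^2>N^{1+6c}$ contributes at most $\exp(-N^{1+2c}/4+KN^{1+c}\ln N)$. This is negligible against the right side of Eq. 15.

In the remaining region, let $J$ be the set of blocks of $\vartheta$ with norm above $N^{1/4}$. Then $|J|\le N^{1/2+6c}$, so there are at most $\exp(KN^{1/2+6c}\ln N)$ choices for $J$.

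Fix $J$, and bound by one each factor with $i\in J$ or $\mu\in J$. By Eq. 14, the other factors have arguments of norm at most $2N^{-1/8}$. Their errors in Eq. 16 add up to at most

$$KN^{-1/4+9c}\,|A^T\vartheta|^2\le KN^{3/4+16c}.$$

Up to this error, the integrand is at most $\exp(-\frac12\vartheta^T\Sigma_J\vartheta)$, where $\Sigma_J\succeq\tau^2\mathbb 1$ is $\Sigma$ without the contributions of the discarded $X_{i\mu}$. Integrating over all $\vartheta$, with the factor $(2\pi)^{-n}$, gives $(2\pi)^{-n/2}(\det\Sigma_J)^{-1/2}$.

At most $KN|J|$ of the $X_{i\mu}$ were discarded, and each contributes at most $KN^{-3/4}$ to the trace of $\Sigma$. Hence

$$\ln\det\Sigma-\ln\det\Sigma_J\le\tau^{-2}\operatorname{tr}(\Sigma-\Sigma_J)\le KN^{3/4+10c}.$$

Summing over $J$ proves Eq. 15. ∎

**Proof of the Proposition.**

*Step 1: two linear measurements.* With additional standard Gaussian noises $z'_t$ and $z''_t$, define the *split process*

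$$v(t)=\frac{F^Tu(t)}{\sqrt N}+\tau z'_t,\qquad y(t)=\frac{Sv(t)}{\sqrt N}+\tau z''_t,$$

$$h(t)=y(t)+\frac1N\mathbf s\,\langle\mathbf f,u(t)\rangle-\alpha B^Tu(t)+\sigma z(t).$$

The network still sees only the fields $h(t)$.

Let $G$ be the event that $\|S\|$, $\|F\|$ and all $|z'_t|$, $|z''_t|$ are at most $K\sqrt N$. For large $K$ its complement is rare, whichever patterns are made Gaussian.

In the original model, with probability tending to one, all the omitted blocks $W_{ii}$ are within $N^{-1/3}$ of $\alpha B^T$. On this event and $G$, the mean fields of the original and split processes differ by at most $K\tau\sqrt N$. Lemma 1 applies, with $z'$ and $z''$ included in $\omega$, and with

$$\Delta=KT\tau^2N/\sigma^2\le KN^{1-c}.$$

It therefore suffices to show that $E\cap G$ is rare in the split process.

*Step 2: large coordinates.* Let $v_\mu\in\mathbb R^T$ collect the $\mu$-th coordinates of the $v(t)$. Let $H$ be the set of $\mu$ with $|v_\mu|>N^{1/8}$. Remove these patterns from $y$ by setting

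$$\bar y(t)=y(t)-S_Hv_H(t)/\sqrt N ,$$

where the subscript restricts to $H$. Let $I$ be the set of $i$ whose block $\bar y_i\in\mathbb R^{Q\times T}$ has norm above $N^{1/8}$.

On $G$, the vectors $v(t)$, $y(t)$ and $\bar y(t)$ have norm at most $K\sqrt N$. Hence $|H|,|I|\le KTN^{3/4}\le N^{4/5}$, and there are $e^{o(N)}$ possible pairs $(H,I)$.

Fix one pair. Let $G_{H,I}$ be the event that these three norm bounds hold and that the blocks outside $H$ and $I$ have norm at most $N^{1/8}$. It depends only on the record $(v,y,h)$ and on the patterns in $H$. These events cover $G$.

*Step 3: comparison of densities.* Condition on the target, cues, seed and the patterns in $H$. Given the other patterns as well, the density of the record is the product of the Gaussian densities of the three noises. In this product $u(t)$ and $v(t)$ are fixed by the record.

Bound each factor belonging to a coordinate of $y$ in $I$ by $1/\tau$, and average over the other patterns. The factors involving those patterns average to the density in Lemma 2, at the point $(v,\bar y)$. On $G_{H,I}$ we may therefore make them Gaussian, at a cost $e^{o(N)}$. Since that lemma is pointwise, the adaptive choice of signals does not affect this step.

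On $G_{H,I}$ the noiseless fields at $I$ lie in $[-N,N]^Q$. Replacing each factor $1/\tau$ by the uniform density $1/(2N)$ costs $(2N/\tau)^{TQ|I|}=e^{o(N)}$. The result is exactly the density of a split process in which the patterns outside $H$ are Gaussian and the noiseless fields on $I$ are uniform.

*Step 4.* Apply Lemma 1 on $G$ once more, to remove $z'$ and $z''$. This gives the $(H,I)$-model, in which $E$ is rare. Square roots and factors $e^{o(N)}$ preserve rarity, so $E\cap G$ is rare in the split process. ∎

## Appendix B. Derivation of the Lower Bound on the Error

We prove Theorem 1(a). By the Proposition, it suffices to show that failure is rare in the $(H,I)$-models.

A network can generate the patterns in $H$ from its seed, add the term $-\alpha B^Tu$, and overwrite the fields on $I$. So it suffices to treat the fields

$$h(t)=\frac1N\big(SF^T+\mathbf s\mathbf f^T\big)u(t)+\sigma z(t),$$

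where $(S,F)$ now has $P'=\alpha N+O(N^{4/5})$ independent Gaussian columns. Each column has the law of $(g,g')$, where $g$ and $g'$ are both standard and $g'=Bg+g''$ with $g''$ independent of $g$.

Apply Gram-Schmidt to the signals, obtaining orthonormal vectors $e_t$ with $u(t)\in\operatorname{span}(e_1,\dots,e_t)$. If a signal adds no new direction, choose one by a fixed rule.

### B.1 Representation of the Crosstalk

**Lemma 3.** *Let orthonormal $e_1,\dots,e_T$ be chosen successively, using the earlier vectors $SF^Te_k$ and variables independent of $(S,F)$. The law of the process is unchanged if we set*

$$SF^Te_t=\sum_{k\le t}L_{tk}w_k,\qquad w_k=g_k+B^T\Big(\chi_ke_k-\sum_{j\le k}\langle e_j,g'_k\rangle e_j\Big). \tag{17}$$

*Here $L_{tt}=\chi_t$, and $L_{tk}=\langle e_t,g'_k\rangle$ for $k<t$. The $(g_k,g'_k)$ are independent copies of $(g,g')$. The $\chi_k\ge0$ are independent of these and of each other, and $\chi_k^2$ is chi-square with $P'-k+1$ degrees of freedom.*

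*Proof.* We show by induction that before step $t$ there are orthonormal $r_1,\dots,r_{t-1}\in\mathbb R^{P'}$ with two properties. First,

$$Sr_k=w_k,\qquad Fr_k=g'_k+\chi_ke_k-\sum_{j\le k}\langle e_j,g'_k\rangle e_j .$$

Second, given the past, the columns of $(S,F)$ in an orthonormal basis of the complement of the $r_k$ are independent. Each has the law of $(g,g')$ conditioned on $\langle e_j,g'\rangle=0$ for $j<t$.

The component of $F^Te_t$ along $r_k$ is then $\langle e_t,g'_k\rangle$. Its part in the complement is a standard Gaussian vector, which we write as $\chi_tr_t$ with $|r_t|=1$.

Regress each remaining column on the $e_t$-coordinate of its $F$-part. The residuals are independent, identically distributed centred Gaussians, and they are independent of $\chi_tr_t$. Their law is thus unchanged when the basis is rotated to begin with $r_t$. In the new basis the first column has $e_t$-coordinate $\chi_t$ and the others have coordinate zero. The displayed formulas with $k=t$ are the regression representation of that first column. This completes the induction and gives Eq. 17. ∎

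The vectors $e_1,\dots,e_k$ are chosen before $g'_k$ is used. So $\sum_{j\le k\le T}\langle e_j,g'_k\rangle^2$ is chi-square with $T(T+1)/2$ degrees of freedom. For any $\epsilon>0$, outside a rare event we therefore have, for all $k$,

$$|g_k|,\,|g'_k|\le K\sqrt N,\qquad \big|\chi_k-\sqrt{\alpha N}\big|\le\epsilon\sqrt N,\qquad \sum_{j\le l\le T}\langle e_j,g'_l\rangle^2\le\epsilon^2N. \tag{18}$$

### B.2 Freezing the Coefficients

By Eq. 17,

$$\big(SF^T+\mathbf s\mathbf f^T\big)e_t=\sum_{k\le t}L_{tk}g_k+a_t\mathbf s+\sum_{j\le t}n_{tj}B^Te_j,\qquad a_t=\langle\mathbf f,e_t\rangle, \tag{19}$$

where $n_{tj}=L_{tj}\chi_j-\sum_{k=j}^tL_{tk}\langle e_j,g'_k\rangle$. Under Eq. 18 all these coefficients have absolute value at most $N^2$.

Define the *rounded process* by rounding every coefficient in Eq. 19 up to an integer. Under Eq. 18 this changes each mean field by at most $KT^{3/2}$. Lemma 1 applies with $\Delta=KT^4/\sigma^2=o(N)$, so we may work in the rounded process. Eq. 18 holds there for the same reasons as before.

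There are $\exp O(T^2\ln N)=e^{o(N)}$ possible integer arrays $(\tilde L,\tilde a,\tilde n)$. In each, $\tilde L$ is lower triangular with positive diagonal. Fix one array and define

$$\theta=\tilde L^{-1}\tilde a,\qquad y_k=g_k+\theta_k\mathbf s,\qquad \Gamma_t=\sum_{k\le t}\theta_k^2 .$$

The *frozen process* of this array runs the network with the right side of Eq. 19 replaced by

$$\sum_{k\le t}\tilde L_{tk}y_k+\sum_{j\le t}\tilde n_{tj}B^Te_j .$$

If all processes use the same underlying variables and noise, the rounded process coincides with the frozen process of the array it produces.

In a frozen process $\theta$ is deterministic. The vectors $e_1,\dots,e_t$ are functions of the cues, $y_1,\dots,y_{t-1}$, the seed and the noise. Given these variables, the target states are independent. The posterior at site $i$ is that of the single-neuron problem at time $\Gamma_{t-1}$, with observation

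$$Y_i=\sum_{k<t}\theta_ky_{k,i}.$$

The pairs $(\eta_i,Y_i)$ are independent copies of $(\eta,Y_{\Gamma_{t-1}})$.

Fix $\bar\gamma<\infty$. We claim that in a frozen process each of the following fails only on a rare event, uniformly in the array and in $t$.

**(i)** If $\Gamma_{t-1}\le\bar\gamma$, then $x=\mathbf f-\sum_{k<t}\theta_kg'_k$ satisfies

$$\Big(\sum_{j\le t}\langle e_j,x\rangle^2\Big)^{1/2}\le\sqrt N\Big(\sqrt{\Psi(\Gamma_{t-1})}+\epsilon\Big).$$

**(ii)** If $\Gamma_T\le\bar\gamma$, then $D_N\ge R(\Gamma_T)-\epsilon$.

For (i), write

$$x=\mathbf f+\Gamma_{t-1}B\mathbf s-BY-\sum_{k<t}\theta_kg''_k .$$

Under the conditioning above, the blocks $x_i$ are independent with means $\bar x_i=m_{\Gamma_{t-1}}(\eta_i,Y_i)$. Their fluctuations are sub-Gaussian, with a constant depending only on $\bar\gamma$ and the fixed data.

Apply Hoeffding's inequality on a $\frac12$-net, of size at most $5^T$, of the unit sphere of $\operatorname{span}(e_1,\dots,e_t)$. Outside a rare event, the projection of $x-\bar x$ on this span has norm at most $\epsilon\sqrt N/2$. Next, $|\bar x|^2/N$ is an average of independent sub-exponential variables with mean $\Psi(\Gamma_{t-1})$. Bernstein's inequality gives $|\bar x|\le\sqrt N(\sqrt{\Psi(\Gamma_{t-1})}+\epsilon/2)$ outside a rare event. This proves (i).

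For (ii), condition on $y_T$ as well. The outputs are then fixed and the losses are independent. The mean of each loss is at least the least posterior loss at its site. These least posterior losses are independent, with mean $R(\Gamma_T)$. Two applications of Hoeffding's inequality prove (ii).

By a union bound over arrays and times, (i) and (ii) hold in the rounded process outside a rare event.

### B.3 The Recursion

For $j\le t$, the identity $\tilde a_j=\sum_{k\le j}\tilde L_{jk}\theta_k$ can be rewritten as

$$\sqrt{\alpha N}\,\theta_j=\langle e_j,x\rangle+\sum_{j\le k<t}\langle e_j,g'_k\rangle\theta_k+\big(\sqrt{\alpha N}-\chi_j\big)\theta_j+\text{rounding error},$$

with $x$ as in (i). The vector of rounding errors has norm at most $\sqrt T+T\sqrt{\Gamma_t}$. Take norms over $j\le t$, and use (i) and Eq. 18. For large $N$, whenever $\Gamma_{t-1}\le\bar\gamma$, we obtain

$$\big(\sqrt\alpha-3\epsilon\big)\sqrt{\Gamma_t}\le\sqrt{\Psi(\Gamma_{t-1})}+2\epsilon. \tag{20}$$

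Suppose $\gamma_+<\infty$. Choose $\bar\gamma$ as close to $\gamma_+$ as desired with $\Psi(\bar\gamma)<\alpha\bar\gamma$. Then choose $\epsilon$ so small that

$$\sqrt{\Psi(\bar\gamma)}+2\epsilon\le(\sqrt\alpha-3\epsilon)\sqrt{\bar\gamma}.$$

Since $\Psi$ is non-decreasing and $\Gamma_0=0$, Eq. 20 gives $\Gamma_t\le\bar\gamma$ for all $t\le T$ by induction. By (ii), $D_N\ge R(\bar\gamma)-\epsilon$. Continuity of $R$ gives the first claim.

If $\gamma_+=\infty$, the first claim follows from the law of large numbers for $\min_o\ell(\xi_i^0,o)$.

For fixed $T$, take $\bar\gamma=\gamma_T+1$. By continuity and monotonicity of $\Psi$, Eq. 20 gives $\Gamma_t\le\gamma_t+\epsilon'$ for all $t\le T$, where $\epsilon'\to0$ as $\epsilon\to0$. Then (ii) gives the second claim. ∎

## Appendix C. Analysis of the Optimal Neuron

We prove Theorem 1(b). Fix $T$ and an $(H,I)$-model. Split the matrix in Eq. 13 as

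$$\frac1N\big(SF^T+\mathbf s\mathbf f^T\big)=W'+W'',$$

where $W''$ is the contribution of the patterns in $H$. Outside a rare event both matrices have norm at most $K$.

**The ideal dynamics.** First run the neuron of section 5 at all sites, without clipping or noise, with fields $(W'-\alpha B^T)d_t$. Represent this process by Lemma 3. Put $\theta_k=\sqrt{\gamma_k-\gamma_{k-1}}$ and

$$Y^*_t=\sum_{k\le t}\theta_k(g_k+\theta_k\mathbf s).$$

Define $m^*$, $d^*$ and $Z^*$ from $Y^*$ site by site. At each site the starred variables are an independent copy of the single-neuron process. Their normalized inner products with each other, with $\mathbf f$ and with the $g'_k$ therefore concentrate by Bernstein's inequality.

For long vectors, write $a\approx b$ if $|a-b|>\epsilon\sqrt N$ is rare for every $\epsilon>0$. We show by induction that $Y_t\approx Y^*_t$.

Assume this at all times before $t$. The function $m_\gamma$ is Lipschitz in $Y$, because its derivative is a posterior covariance of bounded variables minus $B$. Hence $d_j\approx d^*_j$ for $j\le t$. By the martingale property and Eq. 6, the single-neuron process satisfies

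$$\mathbb E\langle d_j,d_k\rangle=\alpha\theta_j^2\,\delta_{jk}.$$

Gram-Schmidt therefore gives $\sqrt{\alpha N}\,\theta_je_j\approx d^*_j$. By Eqs. 17 and 18, for $k\le t$,

$$\theta_k(w_k+\theta_k\mathbf s)\approx Y^*_k-Y^*_{k-1}+B^Td^*_k=Z^*_k-Z^*_{k-1}. \tag{21}$$

Define $\lambda_{tt}=\alpha$ and, for $k<t$,

$$\lambda_{tk}=\theta_k^{-2}\,\mathbb E\big\langle d_t,B(\zeta_{\gamma_k}-\zeta_{\gamma_{k-1}})\big\rangle .$$

Since $g''_k$ is independent of the starred variables, $\sqrt{\alpha/N}\,\theta_tL_{tk}$ concentrates at $\lambda_{tk}\theta_k$ for each $k\le t$. Also,

$$\mathbb E\langle d_t,f-B\zeta_{\gamma_{t-1}}\rangle=\mathbb E\langle d_t,m_{t-1}\rangle=\alpha\theta_t^2,$$

so $\mathbb E\langle d_t,f\rangle=\sum_{k\le t}\lambda_{tk}\theta_k^2$. Combining these facts with Eqs. 17 and 21 gives

$$W'd_t\approx\sum_{k\le t}\lambda_{tk}\theta_kw_k+\mathbb E\langle d_t,f\rangle\,\mathbf s\approx\sum_{k\le t}\lambda_{tk}\big(Z^*_k-Z^*_{k-1}\big).$$

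To evaluate the coefficients, use $\zeta_{\gamma_k}-\zeta_{\gamma_{k-1}}=Y_k-Y_{k-1}-\theta_k^2s$. The martingale increment $d_t$ is orthogonal to functions of $Y_0,\dots,Y_{t-2}$. Hence $\lambda_{tk}=-\beta_t$ for $k\le t-2$, and $\lambda_{t,t-1}=\beta'_t-\beta_t$. It follows that

$$(W'-\alpha B^T)d_t\approx\alpha\big(Y^*_t-Y^*_{t-1}\big)-\beta_tZ^*_{t-1}+\beta'_t\big(Z^*_{t-1}-Z^*_{t-2}\big).$$

Eq. 12 now gives $Y_t\approx Y^*_t$.

**The actual dynamics.** Keep the notation $d_t$ for the ideal signals. Let $\delta_t$ be the largest distance, over times up to $t$, between the actual and ideal vectors $Y$ restricted to the sites outside $I$.

Fix $\epsilon>0$. Choose $M$ so large that, outside a rare event, projecting each block of $d_t$ on the ball of radius $M$ moves $d_t$ by at most $\epsilon\sqrt N$, for all $t\le T$. This is possible because $d_t\approx d^*_t$. Projection is a contraction, so

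$$|Mu(t)-d_t|\le K\delta_{t-1}+2M\sqrt{|I|}+\epsilon\sqrt N .$$

Here and below, $K$ may depend on $T$ but not on $M$ or $\epsilon$.

Outside $I$, the actual field times $M$ differs from the ideal field by

$$(W'+W''-\alpha B^T)\big(Mu(t)-d_t\big)+W''d_t+M\sigma z(t).$$

The ideal $d_t$ is independent of the patterns in $H$, and has norm at most $K\sqrt N$ outside a rare event. Given such a $d_t$, the vector $F_H^Td_t/\sqrt N$ has $o(N)$ independent, uniformly sub-Gaussian coordinates. Thus $W''d_t\approx0$. Also $M\sigma z(t)\approx0$.

Outside a rare event we conclude that $\delta_t\le K\delta_{t-1}+K\epsilon\sqrt N$, and hence $\delta_T\le K\epsilon\sqrt N$.

Finally, let each neuron choose output $o$ with probability proportional to

$$\exp\big(-b\,\mathbb E[\ell(\xi,o)\mid\eta,Y_T]\big).$$

For a large constant $b$, the single-neuron risk of this rule is within $\varepsilon/2$ of $R(\gamma_T)$. Its probabilities are Lipschitz in $Y_T$. Choose $\epsilon$ small compared with that Lipschitz constant's reciprocal and with $\varepsilon$. Hoeffding's inequality then shows that $D_N>R(\gamma_T)+\varepsilon$ is rare, uniformly in $H$ and $I$. The Proposition transfers this to the original model. ∎

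## Appendix D. Derivation of the Capacities

**Proof of Theorem 2.** Let the loss be the indicator of a wrong state.

Since $f-B\zeta_\gamma=f+\gamma Bs-BY_\gamma$, the gap $C+\kappa\gamma-\Psi(\gamma)$ is the least mean square error in estimating $f+\gamma Bs$ from $(\eta,Y_\gamma)$.

We can guess $\xi$ from the cue with error at most $p_0$. We can also guess the state whose $s$ is nearest to $Y_\gamma/\gamma$, with error at most $Ke^{-\gamma/K}$. Using the better of the two guesses,

$$C+\kappa\gamma-\Psi(\gamma)\le K(1+\gamma)^2\min\big(p_0,\,Ke^{-\gamma/K}\big).$$

For small $p_0$ the right side is at most $\frac12$ for all $\gamma$. If $\alpha\le\kappa$, then $\Psi(\gamma)\ge\frac12+\alpha\gamma$. Hence $\gamma_t\to\infty$ and $R(\gamma_t)\to0$, and Theorem 1(b) gives (a).

If $\alpha>\kappa$, Eq. 5 gives

$$\gamma_+\le\frac{C}{\alpha-\kappa}. \tag{22}$$

A cue with positive error sometimes leaves two states possible, and a Gaussian observation at finite $\gamma$ excludes neither. So $R(\gamma_+)>0$, and Theorem 1(a) gives (b). ∎

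**Proof of Theorem 3.** Choose a finite set $\mathcal P$ of strictly positive probability vectors on $\mathcal S$, such that every probability vector has relative entropy at most $\epsilon$ with respect to one of them. Use $\mathcal P$ as output set, with loss $-\log_2o(\xi)$. Writing $\mathsf H$ for entropy,

$$\mathsf H(\xi|\eta,Y_\gamma)\le R(\gamma)\le\mathsf H(\xi|\eta,Y_\gamma)+\epsilon .$$

Take any network. There are finitely many maps from its pairs (cue, output) to $\mathcal P$. Each defines a new network, to which Theorem 1(a) applies. For every realization, one of these maps has empirical loss at most $\epsilon$ above the empirical entropy of $\xi$ given $(\eta,o)$. The empirical entropy of $\xi$ given $\eta$ tends to $\mathsf H(\xi|\eta)$. So, with probability tending to one,

$$\hat I\le I(\xi;Y_{\gamma_+}\mid\eta)+3\epsilon\le Q\,\mathcal C(\gamma_+)+3\epsilon .$$

The last step uses that $\eta$ and $Y$ are independent given $\xi$. When $\gamma_+=\infty$, read $Y_\infty=\xi$ and $\mathcal C(\infty)=1$.

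If $\alpha>\kappa$, put $\gamma=C/(\alpha-\kappa)$. Then $\alpha/C=\kappa/C+1/\gamma$, and Eq. 22 gives the upper bound. If $\alpha\le\kappa$, then $\mathcal E\le\kappa/C\le\mathcal E^*(\kappa/C)$.

For the converse, let $f$ depend only on the first $Q_0$ of the $Q$ bits. Let the cue reveal those bits and nothing else. Then $f-B\zeta$ is determined by the observations, so Eq. 5 is an equality.

Given $\gamma>0$, choose $\alpha=\kappa+C/\gamma$, which makes $\gamma_-=\gamma$. We have

$$I(\xi;Y_\gamma\mid\eta)=(Q-Q_0)\,\mathcal C(\gamma).$$

The empirical entropy of $\xi$ given $(\eta,o)$ never exceeds the empirical logarithmic loss. For large $T$ and small $\epsilon$, Theorem 1(b) therefore gives, up to an arbitrarily small error,

$$\mathcal E\ge\Big(1-\frac{Q_0}{Q}\Big)\Big(\frac\kappa C+\frac1\gamma\Big)\mathcal C(\gamma).$$

Taking $Q$ large and optimizing over $\gamma$ completes the proof. ∎
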